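# A Short Proof of the Supervisor Existence Theorem for Discrete Event Systems under Joint Sensor-Actuator Cyber Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of a theorem of Zheng, Shu, and Lin on supervisory control under joint sensor-actuator attacks. The theorem states that a nonempty closed specification is the large language of some supervised system if and only if it is CA-controllable and CA-observable, and that a state-estimate-based supervisor then achieves it. We assume that every plant string has at least one possible observation. The original proof uses this tacitly, and the theorem fails without it. We describe all solutions by an upper bound on the enabled events and a covering condition. Both directions of the theorem follow at once, as do maximal permissiveness and the version for observation-based attacks.

**Index Terms.** Discrete event systems, supervisory control, cyber attacks, CA-controllability, CA-observability.

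## I. Introduction

When a supervisor and a plant communicate over a network, an attacker may corrupt both the observations and the control commands. One plant string can then be reported in several ways, and one command can arrive in several forms. A basic question is which safety specifications can still be achieved.

Without attacks, the answer is given by controllability [1] and observability [2]; see [3] for a textbook proof. Several works allow nondeterministic observations. In [4], permissive and anti-permissive supervisors are studied for Mealy automata with nondeterministic outputs. [5] treats communication delays and losses, and [6] gives an existence condition under sensor attacks.

For joint sensor-actuator attacks, Zheng, Shu, and Lin [7] bound the closed-loop behavior from above by the *large language*. Their main result [7, Theorem 3] characterizes the achievable large languages by CA-controllability and CA-observability. Counterparts for the small language and for deterministic control appear in [8] and [9], and [10] gives a test for CA-observability. Both [9] and [10] quote the theorem and refer to the original work for its proof, which is the only one we know.

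The main differences between that proof and ours are the following.

1. In [7], sufficiency uses an auxiliary form of CA-observability and an induction whose step is a chain of nine equivalences. Necessity uses one derivation for CA-controllability and a two-case argument by contradiction for CA-observability. We replace all of these by one description of the set of solutions (Proposition 1), from which each direction takes three sentences.
2. In [7], closure of the solutions under union and maximal permissiveness need two more proofs by contradiction. Here they are read off from the same description.

The theorem is due to [7], and the ingredients of our proof have precedents. Replacing a closed-loop language equation by one-step conditions is standard; see [3], and [11] for an event-by-event form. Disabling an event whenever it might be illegal is the familiar anti-permissive rule [4]. The reduction of actuator attacks to the largest attacked command is in [7]. The mapping $\mu$ below appears, as a function of state estimates, in [10], where it is noted that under CA-controllability it contains the events that cannot be reliably disabled and coincides with the supervisor of [7]. Our contribution is the shorter argument obtained by comparing an *arbitrary* supervisor with $\mu$ before assuming either condition. No result of these papers is used without proof.

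Sections II and III give the model and the control problem. Section IV introduces safe events, and Section V states the theorem. Sections VI and VII treat maximal permissiveness and observation-based attacks. Section VIII concludes, and the appendices contain the proofs.

## II. Plant and Attack Models

The plant is a deterministic automaton $G=(Q,\Sigma,\delta,q_0)$ with partial transition function $\delta$ and generated language $L(G)$. We write $\Sigma_c$, $\Sigma_{uc}=\Sigma-\Sigma_c$, and $\Sigma_o$ for the controllable, uncontrollable, and observable events. The natural projection onto $\Sigma_o^*$ is $P$, the empty string is $\varepsilon$, and "closed" means prefix-closed.

Sensor attacks are described by a mapping $\Phi:L(G)\to 2^{\Sigma_o^*}$, where $\Phi(s)$ is the set of observations that the supervisor may receive when $s$ occurs. For $L\subseteq L(G)$, let $\Phi(L)=\bigcup_{s\in L}\Phi(s)$. Our only assumption on $\Phi$ is
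$$
\Phi(s)\neq\emptyset\quad\text{for all } s\in L(G). \tag{1}
$$

In the transition-based model of [7], each transition $tr$ labeled by an event of a given set $\Sigma_o^a\subseteq\Sigma_o$ may be reported as any string of a language $A_{tr}\subseteq\Sigma_o^*$. The resulting mapping is
$$
\Phi^\pi(\sigma_1\cdots\sigma_n)=P(L_1\cdots L_n).
$$
Here $L_k$ is the language $A_{tr}$ of the $k$th transition if $\sigma_k\in\Sigma_o^a$, and $L_k=\{\sigma_k\}$ otherwise. This mapping satisfies (1) when the languages $A_{tr}$ are nonempty. Deletion attacks are allowed, since they correspond to $\varepsilon\in A_{tr}$.

A *supervisor* is a mapping $\mathcal S:\Phi(L(G))\to 2^\Sigma$ with $\Sigma_{uc}\subseteq\mathcal S(t)$ for every $t$. Actuator attacks affect a set $\Sigma_c^a\subseteq\Sigma_c$, so that a command $\gamma$ reaches the plant as some member of
$$
\Delta(\gamma)=\{(\gamma-\gamma')\cup\gamma'' : \gamma',\gamma''\subseteq\Sigma_c^a\}.
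$$
The largest member of $\Delta(\mathcal S(t))$, obtained with $\gamma'=\emptyset$ and $\gamma''=\Sigma_c^a$, is
$$
\mathcal S^+(t)=\mathcal S(t)\cup\Sigma_c^a .
$$

## III. Problem Statement

**Definition 1** ([7]). The *large language* $L_a(\mathcal S^a/G)$ is given by the following recursion. It contains $\varepsilon$. It contains $s\sigma$ if and only if it contains $s$, $s\sigma\in L(G)$, and
$$
\sigma\in\Sigma_{uc}\ \vee\ (\exists t\in\Phi(s))(\exists\gamma\in\Delta(\mathcal S(t)))\ \sigma\in\gamma. \tag{2}
$$

Let $Q_H\subseteq Q$ be a set of safe states containing $q_0$. Let $H$ be the sub-automaton consisting of these states and all transitions of $G$ between them. The specification $K=L(H)$ is a nonempty closed sublanguage of $L(G)$.

**Control problem** (SCPDES-CA in [7]). Find a supervisor $\mathcal S$ with $L_a(\mathcal S^a/G)=K$.

We call such a supervisor a *solution*.

## IV. Safe Events and the State-Estimate-Based Supervisor

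**Definition 2.** An event $\sigma$ is *safe* at an observation $t\in\Phi(K)$ if there is no $s\in K$ with $t\in\Phi(s)$ and $s\sigma\in L(G)-K$. The set of events safe at $t$ is denoted by $\mu(t)$.

The supervisor of [7] is built from the state estimate and the events that lead from it to an unsafe state:
$$
\begin{aligned}
SE_H(t)&=\{\delta(q_0,s): s\in K,\ t\in\Phi(s)\},\\
\eta(x)&=\{\sigma\in\Sigma:(\exists q\in x)\ \delta(q,\sigma)\in Q-Q_H\}.
\end{aligned}
$$
It is given by
$$
\mathcal S_{CA}(t)=
\begin{cases}
(\Sigma-\eta(SE_H(t)))\cup\Sigma_{uc} & \text{if } t\in\Phi(K),\\
\Sigma_{uc} & \text{otherwise.}
\end{cases} \tag{3}
$$

For $s\in K$, we have $s\sigma\in L(G)-K$ exactly when $\delta(\delta(q_0,s),\sigma)\in Q-Q_H$. Hence $\eta(SE_H(t))=\Sigma-\mu(t)$, and
$$
\mathcal S_{CA}(t)=\mu(t)\cup\Sigma_{uc}\quad\text{for all } t\in\Phi(K). \tag{4}
$$

## V. Solutions to the Control Problem

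We recall the two conditions of [7].

**Definition 3.** $K$ is *CA-controllable* if $K(\Sigma_{uc}\cup\Sigma_c^a)\cap L(G)\subseteq K$.

**Definition 4.** $K$ is *CA-observable* if, whenever $s\sigma\in K$ with $\sigma\in\Sigma$, some $t\in\Phi(s)$ satisfies
$$
(\forall s'\in K)\ \big(t\in\Phi(s')\wedge s'\sigma\in L(G)\Rightarrow s'\sigma\in K\big). \tag{5}
$$

Let $f$ assign a set of events to each $t\in\Phi(K)$. We say that $f$ *covers* $K$ if, whenever $s\sigma\in K$ with $\sigma\in\Sigma$, some $t\in\Phi(s)$ satisfies $\sigma\in f(t)$. Enlarging the sets $f(t)$ preserves this property. The following proposition describes all solutions.

**Proposition 1.** Assume (1). A supervisor $\mathcal S$ is a solution if and only if $\mathcal S^+$ covers $K$ and $\mathcal S^+(t)\subseteq\mu(t)$ for all $t\in\Phi(K)$.

Since covering is preserved by enlargement, the only candidate that needs testing is the upper bound $\mu$ itself. This gives the main theorem, which for $\Phi=\Phi^\pi$ is [7, Theorem 3].

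**Theorem 1.** Assume (1). There is a supervisor $\mathcal S$ with $L_a(\mathcal S^a/G)=K$ if and only if $K$ is CA-controllable and CA-observable. In that case,
$$
L_a(\mathcal S_{CA}^a/G)=K .
$$

**Remark 1.** The automaton $H$ is used only to derive (4). If (4) is taken as the first line of (3), the theorem and its proof hold for every nonempty closed $K\subseteq L(G)$. No finiteness or regularity is needed.

**Remark 2.** Assumption (1) is tacit in [7], whose proof moves the condition $\sigma\in\Sigma_c^a$ outside the quantifier $\exists t\in\Phi^\pi(s)$. It cannot be dropped. Let $G$ be a single self-loop $tr$ labeled by an uncontrollable event $\alpha\in\Sigma_o^a$, let $A_{tr}=\emptyset$, and let $K=L(G)$. Every supervisor is a solution, yet CA-observability fails at $s=\sigma=\alpha$ because $\Phi^\pi(\alpha)=\emptyset$.

**Example 1.** Let $G$ have initial state $0$ and transitions
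$$
(0,\alpha,1),\quad(0,\beta,2),\quad(1,\lambda,3),\quad(2,\lambda,4).
$$
Only state $4$ is unsafe, so $K=\{\varepsilon,\alpha,\beta,\alpha\lambda\}$. All events are controllable and observable. Let $\Sigma_c^a=\{\beta\}$, $\Sigma_o^a=\{\alpha\}$, and $A_{(0,\alpha,1)}=\{\alpha,\beta\}$.

The only string of $L(G)-K$ is $\beta\lambda$. Hence $\mu(\beta)=\{\alpha,\beta\}$, and $\mu(t)=\Sigma$ at the other observations. By Proposition 1, the solutions are exactly the supervisors with
$$
\alpha\in\mathcal S(\varepsilon),\qquad \lambda\in\mathcal S(\alpha),\qquad \lambda\notin\mathcal S(\beta).
$$
If instead $A_{(0,\alpha,1)}=\{\beta\}$, then $\lambda$ is safe at no observation of $\alpha$. In that case $\mu$ does not cover $K$, and no solution exists.

## VI. Maximal Permissiveness

As in [7], supervisors are compared by inclusion of their commands on $\Phi(K)$, and unions are taken pointwise. We recover [7, Proposition 1 and Theorem 4].

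**Corollary 1.** Assume (1). The union of any nonempty family of solutions is a solution. Every solution $\mathcal S$ satisfies $\mathcal S(t)\subseteq\mathcal S_{CA}(t)$ for all $t\in\Phi(K)$. Thus, if a solution exists, $\mathcal S_{CA}$ is the maximally-permissive one.

## VII. Observation-Based Attacks

In the observation-based model of [7], the attacker runs an automaton $(Z,\Sigma_o,\delta_{SA},z_0)$ whose language contains $P(L(G))$. In state $z$, it reports an event $\sigma$ as a string of $\omega(z,\sigma)\subseteq\Sigma_o^*$, where $\omega(z,\sigma)=\{\sigma\}$ for $\sigma\in\Sigma_o-\Sigma_o^a$. Set
$$
\Phi^\omega(\varepsilon)=\{\varepsilon\},\qquad
\Phi^\omega(t\sigma)=\Phi^\omega(t)\,\omega(\delta_{SA}(z_0,t),\sigma).
$$
The next statement is [7, Theorem 6].

**Corollary 2.** Let $\Phi=\Phi^\omega\circ P$, and suppose that the languages $\omega(z,\sigma)$ met along strings of $P(L(G))$ are nonempty. A solution exists if and only if $K$ is CA-controllable and CA-observable with respect to this $\Phi$. In that case, the supervisor (3) formed with this $\Phi$ is a solution.

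## VIII. Conclusions

Provided every plant string has an observation, a supervisor achieves $K$ exactly when its largest attacked commands contain only safe events and cover $K$. CA-controllability says that the events which cannot be reliably disabled are always safe. CA-observability says that the safe events cover $K$. The existence theorem follows by comparing these statements.

## Appendix A. Proof of Proposition 1

The largest member of $\Delta(\mathcal S(t))$ is $\mathcal S^+(t)$, and it contains $\Sigma_{uc}$. Since $\Phi(s)\ne\emptyset$, condition (2) is equivalent to $(\exists t\in\Phi(s))\ \sigma\in\mathcal S^+(t)$.

By induction on length, only one language satisfies the recursion of Definition 1. So $\mathcal S$ is a solution exactly when $K$ satisfies that recursion. As $K$ is a nonempty closed sublanguage of $L(G)$, this means that, for all $s\in K$ and $\sigma\in\Sigma$ with $s\sigma\in L(G)$,
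$$
s\sigma\in K\ \Leftrightarrow\ (\exists t\in\Phi(s))\ \sigma\in\mathcal S^+(t).
$$

The implication $\Rightarrow$ says that $\mathcal S^+$ covers $K$.

The implication $\Leftarrow$ says that there are no $s\in K$, $t\in\Phi(s)$, and $\sigma\in\mathcal S^+(t)$ with $s\sigma\in L(G)-K$. By Definition 2, this says that $\mathcal S^+(t)\subseteq\mu(t)$ for all $t\in\Phi(K)$. ∎

## Appendix B. Proof of Theorem 1

Formula (5) says that $\sigma\in\mu(t)$. Thus $K$ is CA-observable if and only if $\mu$ covers $K$.

CA-controllability says that there are no $s\in K$ and $\sigma\in\Sigma_{uc}\cup\Sigma_c^a$ with $s\sigma\in L(G)-K$. Since every $s\in K$ has an observation, this is equivalent to
$$
\Sigma_{uc}\cup\Sigma_c^a\subseteq\mu(t)\quad\text{for all } t\in\Phi(K). \tag{6}
$$

(ONLY IF) Let $\mathcal S$ be a solution. By Proposition 1, $\mathcal S^+$ covers $K$ and
$$
\Sigma_{uc}\cup\Sigma_c^a\subseteq\mathcal S^+(t)\subseteq\mu(t)\quad\text{for all } t\in\Phi(K).
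$$
Hence (6) holds and $\mu$ covers $K$.

(IF) Suppose that (6) holds and $\mu$ covers $K$. By (4) and (6), $\mathcal S_{CA}^+(t)=\mu(t)$ for all $t\in\Phi(K)$. By Proposition 1, $\mathcal S_{CA}$ is a solution. ∎

## Appendix C. Proof of Corollary 1

We have $(\bigcup_j\mathcal S_j)^+=\bigcup_j\mathcal S_j^+$, and both conditions of Proposition 1 are preserved by nonempty unions. For a solution $\mathcal S$ and $t\in\Phi(K)$, Proposition 1 and (4) give $\mathcal S(t)\subseteq\mu(t)\subseteq\mathcal S_{CA}(t)$. By Theorem 1, $\mathcal S_{CA}$ is then itself a solution. ∎

## Appendix D. Proof of Corollary 2

A concatenation of nonempty languages is nonempty. Hence $\Phi^\omega\circ P$ satisfies (1), and Theorem 1 applies. ∎
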